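# A short proof of the Deep Kernel Shaping deviation bounds, with optimal constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Kernel Shaping (DKS) rests on a theorem of Martens et al. (2021) which bounds the distance between a network's C map and the identity in terms of the map's slopes at 0 and 1. We give a short, self-contained proof. A single Gaussian integral shows that every C map is an average of monomials, and the theorem is then the average of four immediate inequalities for one monomial. The proof needs no smoothness, no Hermite polynomials and no appeal to Schoenberg's theorem. It also raises the constant in the lower bound from $1/4$ to $2/(3\sqrt3)$, after which every bound in the theorem is attained. The same method lowers the constant in the accompanying Neural Tangent Kernel bound from 11 to 3.

## 1. Introduction

At initialization, a wide neural network changes the cosine similarity of two inputs according to a function on $[-1,1]$ known as its ***C map*** (Poole et al., 2016). In deep networks this function tends to become almost constant, which hampers training. The DKS method of Martens et al. (2021) prevents this by adjusting the activation functions so that the C map has value 0 at 0 and a moderate slope at 1. The central mathematical result behind the method, their Theorem 13, says that these two conditions keep the whole map close to the identity. Zhang et al. (2022) later gave related bounds under other conditions.

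The existing proof has two stages. The first shows that C maps are power series with non-negative coefficients, using either a formula for derivatives of all orders or the theorem of Schoenberg (1942). The Hermite expansion of Daniely et al. (2016) can also be used here. The second stage consists of four chains of estimates on the series, the longest of which gives the lower bound.

In this work we shorten both stages. For the first we compute with exponential activation functions, where the claim is just the Taylor series of $\exp$, and extend by continuity. For the second we write each part of the theorem as an inequality which survives averaging, so that only the monomials $c^n$ need to be checked. The lower bound takes this form once the C map is evaluated at a fixed negative point.

Our starting point is the observation of Liang and Tran-Bach (2020) that C maps are probability generating functions, which compose as in a branching process. The computation with exponentials is the classical one behind the isomorphism of Gaussian $L^2$ space with Fock space (see Janson, 1997). Neither idea is ours, but we prove everything we need from them.

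## 2. Outline

Part I defines C maps (Section 3) and represents them as averages of monomials (Section 4). Part II states the main theorem and compares the two proofs (Section 5), treats the Neural Tangent Kernel (Section 6), and concludes (Sections 7 and 8). The entire proof of the main theorem is contained in Appendices A and B.1.

# Part I. Theoretical preliminaries

## 3. C maps for layers and subnetworks

### 3.1 Local C maps

Let $\gamma$ be the standard normal distribution, and let $H$ be the real Hilbert space $L^2(\gamma)$. For $\phi\in H$ and $c\in[-1,1]$, define

$$K_\phi(c)=\mathbb E[\phi(X)\phi(X')],$$

where $X$ and $X'$ are jointly Gaussian with mean 0, variance 1 and correlation $c$. In particular, $K_\phi(1)=\|\phi\|^2$.

Like the original theorem, we assume ***uniform q values***: at any given layer, all inputs have the same dimension-normalized squared norm $q>0$, which may vary between layers. The ***local C map*** of a layer with activation function $\phi$ is then

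$$K_\psi,\qquad\text{where}\quad \psi(x)=\phi(\sqrt q\,x)\,/\,\|\phi(\sqrt q\,\cdot)\|.$$

We require only that the norm in the denominator be finite and non-zero, so that the map is defined. Affine layers and scalar multiplications have the identity as their C map, which is the case $\psi(x)=x$.

### 3.2 Extended C maps

The ***extended C map*** $C_f$ of a subnetwork $f$ is assembled from local ones (Martens et al., 2021, Sections 7 and 9). Layers in sequence compose their maps. A concatenation or weighted sum averages the maps of its branches. The weights are proportional to $k_jq_j$ or $w_j^2q_j$ respectively, where $k_j$, $w_j$ and $q_j$ are the channel dimension, sum weight and q value of branch $j$.

Thus $C_f$ *is obtained from maps $K_\psi$ with $\|\psi\|=1$ by finitely many compositions and convex combinations.* This is all that we use about the architecture.

## 4. C maps as averages of monomials

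The following two known facts are proved in Appendix A. We use the convention $0^0=1$.

**Lemma 1.** *There is a linear isometry $\phi\mapsto(a_n(\phi))_{n\ge0}$ from $H$ into $\ell^2$ such that, for all $\phi\in H$ and $c\in[-1,1]$,*

$$K_\phi(c)=\sum_{n\ge0}a_n(\phi)^2\,c^n. \tag{1}$$

**Lemma 2.** *For every subnetwork $f$ there is a random variable $N$ with values in $\{0,1,2,\dots\}$ such that $C_f(c)=\mathbb E[c^N]$ on $[-1,1]$.*

We call $N$ the ***exponent*** of $f$. The quantities controlled by DKS can be read off from it:

$$C_f(0)=\mathbb P(N=0),\qquad 1-C_f'(0)=\mathbb P(N\ne1),\qquad C_f'(1)=\mathbb E[N]. \tag{2}$$

Derivatives at $\pm1$ are one-sided. The last identity follows by monotone convergence, and both of its sides may be infinite, in which case the bounds below that involve $C_f'(1)$ are vacuous. When $\mathbb E[N]$ is finite the differentiated series converges uniformly, so that $C_f'(c)=\mathbb E[Nc^{N-1}]$ on all of $[-1,1]$. Here $nc^{n-1}$ means 0 for $n=0$.

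# Part II. Deviation bounds and conclusions

## 5. The distance from a C map to the identity

### 5.1 The main theorem

The following is Theorem 13 of Martens et al. (2021), with $2/(3\sqrt3)\approx0.385$ in place of their $1/4$. Its proof is given in Appendix B.1.

**Theorem 3.** *Every subnetwork $f$ satisfies*

$$\frac{2}{3\sqrt3}\,\big(1-C_f'(0)\big)\;\le\;\max_{c\in[-1,1]}|C_f(c)-c|\;\le\;2\big(1-C_f'(0)\big) \tag{3}$$

*and*

$$\max_{c\in[-1,1]}|C_f'(c)-1|\;\le\;2\big(1-C_f'(0)\big)+\big(C_f'(1)-1\big). \tag{4}$$

*When $C_f(0)=0$, it also satisfies*

$$\max_{c\in[-1,1]}|C_f(c)-c|\le2\big(C_f'(1)-1\big),\qquad \max_{c\in[-1,1]}|C_f'(c)-1|\le3\big(C_f'(1)-1\big). \tag{5}$$

By Equation 2, the theorem says that the distance from the identity is comparable to the probability that the exponent differs from 1. The upper bound holds because only that event contributes. The lower bound holds because, at a point $c\in(-1,0)$, *every* monomial other than $c$ itself lies above the identity, so the contributions cannot cancel.

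### 5.2 Optimality of the constants

The next proposition is proved in Appendix B.2.

**Proposition 4.** *For each $\epsilon\in[0,1]$ and $n\in\{2,3\}$ there is a single layer whose C map is $(1-\epsilon)c+\epsilon c^n$. For $n=2$, all four upper bounds of Theorem 3 are equalities. For $n=3$, the lower bound is an equality.*

**Remark 5.** Joudaki and Hofmann (2024) identify the same two monomials as the worst cases in a different problem, namely the rate at which iterated C maps converge to their fixed point.

### 5.3 Comparison to the proof of Martens et al. (2021)

The original derivation of non-negative coefficients (their Section 11 and Appendix B) differentiates the local C map using Stein's lemma, iterates the resulting formula, and requires the Taylor series to converge to the map. Non-smooth activation functions such as RELU are handled separately, through Schoenberg's theorem. Our Lemma 1 treats all square-integrable activation functions at once. It uses only the Gaussian moment generating function and the fact that such functions determine measures.

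For the lower bound, their Appendix D.1 evaluates the series at $C_f(0)-\tfrac12$, a point which depends on the network and may have either sign. The higher-order terms must then be estimated in absolute value and subtracted. We evaluate at one negative point for all networks, where every term has the right sign. This removes the estimate, and with it the loss in the constant.

The upper bounds come from the triangle inequality in both proofs. We apply it to a single monomial, so no series has to be rearranged.

## 6. The Neural Tangent Kernel under DKS

Consider a network $f$ of $D$ fully-connected layers without biases, whose activation functions $\phi_1,\dots,\phi_D$ are Lipschitz, with $\phi_D$ the identity. DKS with global slope bound $\zeta$ ensures that

$$\|\phi_j\|=1,\qquad K_{\phi_j}(0)=0,\qquad C_f'(1)\le\zeta. \tag{6}$$

For inputs $x,x'\in\mathbb R^{d_0}$ of squared norm $d_0$, set $c_0=x^\top x'/d_0$ and $c_j=K_{\phi_j}(c_{j-1})$. The infinite-width ***Neural Tangent Kernel (NTK)*** of layer $i$ is (Jacot et al., 2018)

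$$\Theta_i(x,x')=c_{i-1}\prod_{j=i}^D K_{\phi_j'}(c_{j-1}). \tag{7}$$

Martens et al. (2021, Section 24.6) use their deviation theorem to show that this lies within $11(\zeta-1)$ of $c_0$. Averaging over the exponent gives a better bound directly, as we show in Appendix C.

**Theorem 6.** *Under the conditions in Equation 6, every layer $i$ satisfies*

$$\big|\Theta_i(x,x')-x^\top x'/d_0\big|\le3(\zeta-1).$$

**Remark 7.** The proof writes $\Theta_i$ as an average of terms $mc_0^n$ with $1\le m\le n$. Power series for the NTK with non-negative coefficients have been studied before, notably by Murray et al. (2023).

## 7. Conclusions

We reduced the deviation theorem behind DKS to inequalities for a single monomial, and derived the required representation of C maps from one Gaussian integral. The resulting proof is shorter than the original and gives the optimal constants.

## 8. Limitations and future directions

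- Like the originals, our results concern the limiting C maps and NTK under uniform q values. They do not bound the error at finite width.
- Proposition 4 shows optimality among all square-integrable activation functions. Better constants may hold for particular families, and we do not claim that Theorem 6 is optimal under the further conditions which DKS imposes.

# Appendix

## A. Mathematical details for Section 4

### A.1 Proof of Lemma 1

Let $e_t(x)=\exp(tx-t^2/2)$ for $t\in\mathbb R$. Since $sX+tX'$ is centered Gaussian with variance $s^2+t^2+2cst$, we have

$$\mathbb E[e_s(X)e_t(X')]=e^{cst}=\sum_{n\ge0}\frac{s^n}{\sqrt{n!}}\,\frac{t^n}{\sqrt{n!}}\,c^n .$$

By bilinearity, Equation 1 holds for each finite combination $\phi=\sum_j\alpha_je_{t_j}$, with $a_n(\phi)=\sum_j\alpha_jt_j^n/\sqrt{n!}$. The case $c=1$ reads $\|\phi\|^2=\sum_na_n(\phi)^2$, so $a$ is a well-defined linear isometry on the span of the $e_t$.

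This span is dense in $H$. Indeed, if $\psi$ is orthogonal to every $e_t$, then the finite measures $\psi_+\,d\gamma$ and $\psi_-\,d\gamma$ have the same everywhere finite moment generating function. They are therefore equal, and $\psi=0$.

So $a$ extends to an isometry on $H$. Both sides of Equation 1 are continuous in $\phi$ by the Cauchy–Schwarz inequality, so the equation extends too. ∎

### A.2 Proof of Lemma 2

We follow the construction in Section 3.2. For a local map $K_\psi$, take $\mathbb P(N=n)=a_n(\psi)^2$; these numbers sum to $\|\psi\|^2=1$. For a convex combination, choose the exponent of one branch at random, with the given weights.

For a composition $G\circ F$ with $G(c)=\mathbb E[c^M]$ and $F(c)=\mathbb E[c^L]$, take

$$N=L_1+\dots+L_M, \tag{8}$$

where the $L_j$ are independent copies of $L$, independent of $M$. Then $\mathbb E[c^N\mid M]=F(c)^M$, and so $\mathbb E[c^N]=G(F(c))$. ∎

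## B. Mathematical details for Section 5

### B.1 Proof of Theorem 3

Let $t=1/\sqrt3$. For every integer $n\ge0$ and every $c\in[-1,1]$,

$$
\begin{aligned}
(-t)^n+t&\;\ge\;(t-t^3)\,\mathbf 1_{n\ne1},\\
|c^n-c|&\;\le\;2\cdot\mathbf 1_{n\ne1},\\
|nc^{n-1}-1|&\;\le\;2\cdot\mathbf 1_{n\ne1}+(n-1),\\
\mathbf 1_{n\ne1}&\;\le\;n-1\qquad\text{provided } n\ge1 .
\end{aligned}
$$

For $n=1$, both sides of each line are zero. For $n\ne1$, the first line holds because $(-t)^n$ is positive for even $n$ and at least $-t^3$ for odd $n\ge3$. The next two are the triangle inequality, and the last says that $n\ge2$.

Now put $n=N$, take expectations, and use Equation 2. The first line gives $C_f(-t)+t\ge\frac{2}{3\sqrt3}(1-C_f'(0))$, which is the lower bound in (3). The second gives the upper bound in (3), and the third gives (4). If $C_f(0)=0$, then $N\ge1$ almost surely, and the fourth gives $1-C_f'(0)\le C_f'(1)-1$. Substituting this into (3) and (4) gives (5). ∎

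### B.2 Proof of Proposition 4

Completing the square gives $\langle\phi,e_t\rangle=\mathbb E[\phi(X+t)]$. As the isometry of Lemma 1 preserves inner products, for all $\phi\in H$ and $t\in\mathbb R$ we have

$$\mathbb E[\phi(X+t)]=\sum_{n\ge0}a_n(\phi)\,\frac{t^n}{\sqrt{n!}}. \tag{9}$$

The polynomials $p_2(x)=x^2-1$ and $p_3(x)=x^3-3x$ satisfy $\mathbb E[p_n(X+t)]=t^n$. By Equations 9 and 1, the activation function

$$\psi(x)=\sqrt{1-\epsilon}\;x+\sqrt{\epsilon/n!}\;p_n(x)$$

has norm 1, and at $q=1$ its C map is $C(c)=(1-\epsilon)c+\epsilon c^n$. In both cases $C(0)=0$ and $1-C'(0)=\epsilon$.

For $n=2$ we have $C'(1)-1=\epsilon$, $C(-1)+1=2\epsilon$ and $C'(-1)-1=-3\epsilon$, so all four upper bounds are attained at $c=-1$. For $n=3$ we have $|C(c)-c|=\epsilon|c^3-c|$, whose maximum on $[-1,1]$ is $2\epsilon/(3\sqrt3)$. ∎

## C. Mathematical details for Section 6

### C.1 Proof of Theorem 6

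We first recover the known rule $K_{\phi'}=K_\phi'$ (Price, 1958; Daniely et al., 2016). If $\phi$ is Lipschitz, dominated convergence lets us differentiate Equation 9 under the expectation. Comparing the result with Equation 9 for $\phi'$ gives $a_n(\phi')=\sqrt{n+1}\,a_{n+1}(\phi)$, and the rule follows from Equation 1.

Let $g$ consist of the first $i-1$ layers (with $C_g$ the identity if $i=1$), and let $h$ consist of the others. By the chain rule, Equation 7 becomes

$$\Theta_i(x,x')=C_g(c_0)\,C_h'(C_g(c_0)),$$

which is the form given by Martens et al. (2021).

Let $M$ and $L$ be the exponents of $h$ and $g$, and construct the exponent $N$ of $f$ as in Equation 8. Since $C_g(0)=C_h(0)=0$, we have $1\le M\le N$ almost surely. Also $\mathbb E[N]=C_f'(1)\le\zeta$. Conditioning on $M$ gives

$$\Theta_i(x,x')=\mathbb E\big[M\,C_g(c_0)^M\big]=\mathbb E\big[M\,c_0^N\big].$$

For integers $1\le m\le n$ we have $|mc_0^n-c_0|\le3(n-1)$. Indeed, the left side vanishes for $n=1$, and is at most $n+1\le3(n-1)$ for $n\ge2$. Taking expectations gives

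$$|\Theta_i(x,x')-c_0|\le3(\mathbb E[N]-1)\le3(\zeta-1).\qquad∎$$

## References

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *Advances in Neural Information Processing Systems*, 2016. arXiv:1602.05897.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *Advances in Neural Information Processing Systems*, 2018.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

A. Joudaki and T. Hofmann. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107, 2024.

T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767, 2020.

J. Martens, A. Ballard, G. Desjardins, G. Swirszcz, V. Dalibard, J. Sohl-Dickstein, and S. S. Schoenholz. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.

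M. Murray, H. Jin, B. Bowman, and G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. *International Conference on Learning Representations*, 2023. arXiv:2211.07844.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *Advances in Neural Information Processing Systems*, 2016.

R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Transactions on Information Theory*, 4(2):69–72, 1958.

I. J. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 9(1):96–108, 1942.

G. Zhang, A. Botev, and J. Martens. Deep learning without shortcuts: Shaping the kernel with tailored rectifiers. *International Conference on Learning Representations*, 2022. arXiv:2203.08120.
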